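# A One-Potential Proof of the Duality Gap Bound for Distributed Minimax Optimization with Client Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Liang, Boudreau, and Sokun bound the expected duality gap of CE-MINIMAX, a federated minimax algorithm with arbitrary client sampling probabilities. The known proofs of such bounds split each player's regret into three parts and treat each part by a different argument. We give a proof without this split. Once the comparator is shifted by all the gradient noise still to come, the three-line recursion for deterministic gradient descent applies directly, even if the comparator depends on the entire run. We recover the bound with the same assumptions and constants, and its noise terms arise from expanding one square per player. We also show that the companion bound stated for non-convex losses is false.**

## I. INTRODUCTION

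In federated learning, $N$ clients with local losses $f_1,\dots,f_N$ train a common model through a server. A model with small average loss may still serve some clients poorly. Agnostic federated learning [1] therefore protects against the worst mixture of clients by solving

$$\min_{w\in\mathcal W}\max_{p\in\mathcal P}\;F(w,p):=\sum_{n=1}^N p_nf_n(w).\tag{1}$$

To reduce the communication cost of solving (1), Xu et al. [2] proposed CE-MINIMAX, which samples clients with freely chosen probabilities. Their main guarantee, [2, Theorem 1], bounds the expected duality gap for convex losses in terms of those probabilities.

With exact gradients, such a bound follows by telescoping the squared distance from the iterate to a comparator. With noisy gradients there is an obstacle. The comparators in the duality gap are best responses to the output, so they are correlated with the noise, and the noise terms do not vanish in expectation. Existing proofs separate these terms from the recursion and estimate them afterwards. We instead choose a distance for which they cancel. Our contributions are the following:

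- We prove [2, Theorem 1] from a single potential: the mean squared distance from the iterate to the comparator plus the future noise. The complete proof is Appendix A, and it uses no result of [2].
- The right-hand side printed in [2] is random, so an expectation must be supplied. We obtain the bound with the expectation inside its square root, as in the original argument, and also with the expectation outside, which is stronger.
- We give a counterexample to the non-convex bound [2, Theorem 2], so only the convex theorem admits a proof as stated.

Section II reviews earlier arguments and Section III fixes the model. Section IV states the results, Section V compares the proofs, and Section VI concludes.

## II. RELATED WORK

### A. Duality Gap Bounds for Gradient Descent Ascent

The squared-distance recursion is classical in online optimization [3] and for saddle-point problems [4]. With stochastic gradients and a fixed comparator, it bounds a maximum of expectations. The expected duality gap is an expectation of a maximum, which can be much larger [5].

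Two methods are used to bridge this difference. Nemirovski et al. [6] run an auxiliary "ghost" iteration driven by the noise, and this remains a common tool [7]. Mohri et al. [1] isolate the inner product of the comparator with the total noise and apply the Cauchy–Schwarz inequality. The latter is the simplest earlier argument known to us, and [2] follows it. Both methods decompose the regret into three sums.

### B. Perturbed Iterates

Analyzing a modified iterate is an old idea. The perturbed-state method of stochastic approximation [8] adds a tail sum of noise terms to the state, and virtual iterates are standard in asynchronous optimization [9]. Our potential is of this kind. What we add is that the tail shift passes through the projection in mean square, even for a comparator that depends on the future. We have not seen this used to bound a duality gap.

The other two steps of our proof are standard: the reduction from gap to regret [4], [6] and the variance of the sampled gradient [2]. We derive both in full.

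## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Minimax Optimization with Client Sampling

The losses are differentiable, $\mathcal W\subset\mathbb R^d$, and $\mathcal P$ is a subset of the probability simplex. Norms and projections $\Pi$ are Euclidean. The algorithm starts from $(w^{(0)},p^{(0)})\in\mathcal W\times\mathcal P$ and runs for rounds $t=0,\dots,T-1$.

In round $t$, the server chooses $q^{(t)}\in(0,1]^N$, possibly using the past. Let $\mathcal F_t$ be the history up to and including this choice, let $\mathcal F_T$ be the whole run, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

Given $\mathcal F_t$, client $n$ has a participation indicator $a_n^{(t)}\sim\mathrm{Bernoulli}(q_n^{(t)})$. Independently of this indicator, it has a mini-batch gradient $h_n^{(t)}$ with mean $\nabla f_n(w^{(t)})$. Writing $\nabla F^{(t)}=\nabla F(w^{(t)},p^{(t)})$, the server estimates $\nabla_wF^{(t)}$ by

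$$\tilde\nabla_wF^{(t)}=\sum_{n=1}^Np_n^{(t)}\,\frac{a_n^{(t)}h_n^{(t)}}{q_n^{(t)}}.\tag{2}$$

It also forms an estimate $\tilde\nabla_pF^{(t)}$ from the losses of $m$ uniformly sampled clients. Both estimates are unbiased given $\mathcal F_t$. For learning rates $\eta_w,\eta_p>0$, the updates are

$$w^{(t+1)}=\Pi_{\mathcal W}\big(w^{(t)}-\eta_w\tilde\nabla_wF^{(t)}\big),\qquad p^{(t+1)}=\Pi_{\mathcal P}\big(p^{(t)}+\eta_p\tilde\nabla_pF^{(t)}\big).\tag{3}$$

### B. Duality Gap

The output is $\hat w=\frac1T\sum_tw^{(t)}$ and $\hat p=\frac1T\sum_tp^{(t)}$. In [2], $w^{(t)}$ is written here as an average of the sampled clients' copies, all of which equal $w^{(t)}$. Our task is to bound the expectation of

$$\operatorname{gap}(\hat w,\hat p)=\max_{p\in\mathcal P}F(\hat w,p)-\min_{w\in\mathcal W}F(w,\hat p).\tag{4}$$

## IV. A ONE-POTENTIAL ANALYSIS OF CE-MINIMAX

### A. Outline of the Proof

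Each update in (3) has the form

$$x_{t+1}=\Pi_{\mathcal X}(y_t),\qquad y_t=x_t-\eta(g_t+\xi_t),\tag{5}$$

where $g_t$ is $\nabla_wF^{(t)}$ or $-\nabla_pF^{(t)}$, and $\xi_t$ is the error in its estimate. The vectors $x_t$ and $g_t$ are $\mathcal F_t$-measurable. The error $\xi_t$ is $\mathcal F_{t+1}$-measurable, with $\mathbb E_t\xi_t=0$.

For a random comparator $u\in\mathcal X$, we use the potential

$$D_t=\mathbb E\|x_t-u-z_t\|^2,\qquad z_t=\eta\sum_{k=t}^{T-1}\xi_k,\qquad z_T=0.\tag{6}$$

In round $t$, the noise moves the iterate and the target $u+z_t$ by the same vector $-\eta\xi_t$, so it cancels from their difference. The shift causes no other terms, because future noise is orthogonal to everything already determined. Thus $D_t$ obeys the noiseless recursion, and the noise enters the bound only through $D_0$.

### B. Convergence Analysis

We work under the hypotheses of [2].

**Assumption 1** (Bounded Domains)**.** *The sets $\mathcal W$ and $\mathcal P$ are convex and compact, with diameters $R_{\mathcal W}$ and $R_{\mathcal P}$.*

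**Assumption 2** (Bounded Gradients)**.** *On $\mathcal W\times\mathcal P$, we have $\|\nabla f_n\|\le G_w$ for every $n$, and $\|\nabla_pF\|\le G_p$.*

**Assumption 3** (Bounded Variance)**.** *For every $n$ and $t$, we have $\mathbb E_t\|h_n^{(t)}-\nabla f_n(w^{(t)})\|^2\le\sigma_{w,I}^2$ and $\mathbb E_t\|\tilde\nabla_pF^{(t)}-\nabla_pF^{(t)}\|^2\le\sigma_p^2$.*

*1) Convex loss:* The main theorem needs one more hypothesis.

**Assumption 4** (Convexity)**.** *Every $f_n$ is convex on $\mathcal W$.*

The effect of client sampling is measured by

$$\Psi(q)=\frac{(1-q)G_w^2+\sigma_{w,I}^2}{q},\qquad v_t=\sum_{n=1}^Np_n^{(t)}\Psi(q_n^{(t)}),\qquad V=\sum_{t=0}^{T-1}v_t.\tag{7}$$

**Theorem 1** ([2, Theorem 1])**.** *Let Assumptions 1–4 hold. For all learning rates and all sampling probabilities,*

$$\begin{aligned}\mathbb E[\operatorname{gap}(\hat w,\hat p)]\le{}&\frac{R_{\mathcal P}^2}{2\eta_pT}+\frac{\eta_p(G_p^2+\sigma_p^2)}2+\frac{R_{\mathcal P}\sigma_p}{\sqrt T}+\frac{R_{\mathcal W}^2}{2\eta_wT}\\&+\frac{\eta_w}{2T}\,\mathbb E\sum_{t=0}^{T-1}\sum_{n=1}^N\frac{p_n^{(t)}}{q_n^{(t)}}(G_w^2+\sigma_{w,I}^2)+\frac{R_{\mathcal W}}T\sqrt{\mathbb EV}.\end{aligned}\tag{8}$$

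*Proof.* The proof is in Appendix A. □

**Remark 1.** *In [2], the right-hand side of (8) is printed without expectations, although $p^{(t)}$ and $q^{(t)}$ are random. Taking total expectations in the argument there gives (8), and the two statements coincide when $V$ is deterministic. In general the printed inequality need not hold for each realization, as Appendix B shows. One may also read it with an expectation around the whole right-hand side. This stronger reading follows from the same potential, with a finer estimate of $D_0$.*

**Proposition 1.** *Theorem 1 remains true with $\mathbb E\sqrt V$ in place of $\sqrt{\mathbb EV}$.*

*Proof.* The proof is in Appendix B. □

*2) Non-convex loss:* Replace Assumption 4 by the condition that $\nabla F$ is $L$-Lipschitz. Let $\Phi(w)=\max_{p\in\mathcal P}F(w,p)$ and $\Phi_{1/2L}(w)=\min_{w'\in\mathcal W}\{\Phi(w')+L\|w'-w\|^2\}$. For full participation and exact gradients, [2, Theorem 2] asserts that

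$$\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi_{1/2L}(w^{(t)})\|^2\le\frac{4\Phi_{1/2L}(w^{(0)})}{\eta_wT}+\frac{4LR_{\mathcal P}^2}{\eta_pT}+4L\eta_pG_p^2+4L\eta_wG_w^2.\tag{9}$$

**Proposition 2.** *Inequality (9) fails on an instance with two clients and non-negative affine losses that satisfies all the hypotheses of [2, Theorem 2].*

*Proof.* The proof is in Appendix C. □

**Remark 2.** *The step from (28) to (29) in [2] telescopes distances to a maximizer that changes with $t$. Valid non-convex guarantees, with slower rates, use learning rates on two different time scales [10], [11].*

## V. COMPARISON WITH EXISTING PROOFS

We compare against the most compact form of the earlier argument that we know. In the notation of (5), it starts from

$$\sum_tg_t^\top(x_t-u)=\sum_t(g_t+\xi_t)^\top(x_t-u)+\sum_t\xi_t^\top(x_0-x_t)+\Big(\sum_t\xi_t\Big)^{\!\top}(u-x_0).\tag{10}$$

The first sum needs the distance recursion and the second moment of the stochastic gradient. The second has mean zero. The third needs a bound on the expected norm of a martingale. Up to centering at $x_0$, these sums for the two players are the six terms C1–C6 of [2]. The ghost method replaces $x_0$ in (10) by an auxiliary iterate and runs the recursion again.

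| Per player | Ghost iterates [6] | Direct split [1], [2] | This paper |
|---|---|---|---|
| Sums bounded separately | 3 | 3 | 1 |
| Distance recursions | 2 | 1 | 1 |
| Estimator bounds used | second moment, variance | second moment, variance | variance |

All three proofs rest on the projection inequality and the orthogonality of martingale increments. The simplification is that (10) is never formed. The recursion bounds its left-hand side directly, and one triangle inequality then gives all the noise terms with their constants. Our argument is specific to Euclidean updates such as (3), whereas ghost iterates also cover mirror descent.

## VI. CONCLUSION

The duality gap bound for CE-MINIMAX is the deterministic bound for gradient descent ascent, with each diameter enlarged by the root mean square of the accumulated noise steps. Shifting the comparator by the future noise proves it in one recursion. The corresponding non-convex bound does not hold as stated.

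## APPENDIX A
## PROOF OF THEOREM 1

We may assume $\mathbb EV<\infty$, since otherwise the bound is infinite.

We first bound the noise. Given $\mathcal F_t$, and dropping the round index, $a_nh_n/q_n$ has mean $\nabla f_n$ and variance

$$\frac{\mathbb E_t\|h_n\|^2}{q_n}-\|\nabla f_n\|^2\le\frac{(1-q_n)\|\nabla f_n\|^2+\sigma_{w,I}^2}{q_n}\le\Psi(q_n).$$

By convexity of $\|\cdot\|^2$, the error of (2) therefore satisfies $\mathbb E_t\|\xi_t\|^2\le v_t$. So each player follows (5) on a set of diameter $R$, with $\|g_t\|\le G$ and $\sum_t\mathbb E\|\xi_t\|^2\le\nu^2$, where

$$(R,G,\nu)=(R_{\mathcal W},G_w,\sqrt{\mathbb EV})\quad\text{or}\quad(R_{\mathcal P},G_p,\sigma_p\sqrt T).$$

Next, let $u$ be any random point of $\mathcal X$, and define $z_t$ and $D_t$ by (6). Since $\mathbb E_tz_t=0$,

$$\mathbb E[b^\top z_t]=0\quad\text{for every square-integrable, }\mathcal F_t\text{-measurable }b.\tag{11}$$

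Then

$$\begin{aligned}D_{t+1}&\overset{(a)}\le\mathbb E\|y_t-u-z_{t+1}\|^2\\&\overset{(b)}=\mathbb E\|x_t-u-z_t-\eta g_t\|^2\\&\overset{(c)}\le D_t-2\eta\,\mathbb E[g_t^\top(x_t-u)]+\eta^2G^2.\end{aligned}\tag{12}$$

In (a), the left side minus the right side equals

$$\mathbb E\big[\|x_{t+1}-u\|^2-\|y_t-u\|^2\big]-2\,\mathbb E[(x_{t+1}-y_t)^\top z_{t+1}].$$

The first term is non-positive because projection onto $\mathcal X$ does not increase the distance to $u\in\mathcal X$, and the second vanishes by (11) at time $t+1$. Step (b) is the identity $z_t=\eta\xi_t+z_{t+1}$. Step (c) expands the square and uses (11) with $b=g_t$.

The $\xi_t$ are orthogonal in $L^2$, so $\mathbb E\|z_0\|^2\le\eta^2\nu^2$. The triangle inequality in $L^2$ gives $\sqrt{D_0}\le R+\eta\nu$. Summing (12) and using $D_T\ge0$,

$$\mathbb E\sum_tg_t^\top(x_t-u)\le\frac{D_0}{2\eta}+\frac{\eta TG^2}2\le\frac{(R+\eta\nu)^2}{2\eta}+\frac{\eta TG^2}2.\tag{13}$$

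Finally, let $u_p$ and $u_w$ attain the maximum and minimum in (4), chosen with least norm so that they are measurable. Since $F$ is convex in $w$ and linear in $p$,

$$\begin{aligned}T\operatorname{gap}(\hat w,\hat p)&\le\sum_t\big[F(w^{(t)},u_p)-F(u_w,p^{(t)})\big]\\&\le\sum_t(\nabla_wF^{(t)})^\top(w^{(t)}-u_w)+\sum_t(-\nabla_pF^{(t)})^\top(p^{(t)}-u_p).\end{aligned}$$

Applying (13) to each player yields

$$\mathbb E[\operatorname{gap}(\hat w,\hat p)]\le\frac{(R_{\mathcal W}+\eta_w\sqrt{\mathbb EV})^2}{2\eta_wT}+\frac{\eta_wG_w^2}2+\frac{(R_{\mathcal P}+\eta_p\sigma_p\sqrt T)^2}{2\eta_pT}+\frac{\eta_pG_p^2}2.$$

Expanding the squares gives exactly (8), because $G_w^2+\Psi(q)=(G_w^2+\sigma_{w,I}^2)/q$ and $\sum_np_n^{(t)}=1$. □

## APPENDIX B
## PROOF OF PROPOSITION 1

Again assume $\mathbb EV<\infty$. Consider the $w$-player with $u=u_w$, and let $M_t=\sum_{k<t}\xi_k$. Since $z_0=\eta_wM_T$, expanding $D_0$ gives

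$$D_0\le R_{\mathcal W}^2+2\eta_w\mathbb E[u^\top M_T]+\eta_w^2\,\mathbb EV.$$

By the first inequality in (13), it suffices to show $\mathbb E[u^\top M_T]\le R_{\mathcal W}\mathbb E\sqrt V$. The factor $\sqrt2$ in Wang's inequality for the conditional square function [12] cancels the factor $1/\sqrt2$ in Jung's bound on the radius of a set [13]. We prove the weighted forms of these two known facts that we need.

Fix $\epsilon>0$ and let $s_t=(\epsilon+\sum_{k<t}v_k)^{1/2}$. Since $s_{t+1}$ is $\mathcal F_t$-measurable and $s_{t+1}\ge s_t$,

$$\mathbb E_t\frac{\|M_{t+1}\|^2}{s_{t+1}}\le\frac{\|M_t\|^2+s_{t+1}^2-s_t^2}{s_{t+1}}\le\frac{\|M_t\|^2}{s_t}+2(s_{t+1}-s_t).$$

Hence $\mathbb E[\|M_T\|^2/s_T]\le2\,\mathbb Es_T$.

Let $c$ be the mean of $u$ under the probability measure with density $s_T/\mathbb Es_T$. A variance is half the mean squared distance between two independent copies, so $\mathbb E[s_T\|u-c\|^2]\le\frac12R_{\mathcal W}^2\,\mathbb Es_T$. As $\mathbb EM_T=0$, the Cauchy–Schwarz inequality gives

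$$\mathbb E[u^\top M_T]=\mathbb E[(u-c)^\top M_T]\le\sqrt{\mathbb E[s_T\|u-c\|^2]\;\mathbb E[\|M_T\|^2/s_T]}\le R_{\mathcal W}\,\mathbb Es_T.$$

Since $s_T\le\sqrt\epsilon+\sqrt V$, letting $\epsilon\to0$ finishes the proof. □

We now show that some expectation is necessary, as claimed in Remark 1. Take $N=2$, $m=1$, $\mathcal W=[0,1]$, $\mathcal P=\{(\frac12,\frac12)\}$, $f_1(w)=w$, and $f_2=0$, with one data point per client. Let $w^{(0)}=1$, $\eta_w=\eta_p=T^{-1/2}$, and $q^{(0)}=(\frac12,\frac12)$.

If client 1 participates in round 0, keep these probabilities throughout. On this event, the right-hand side of (8) without expectations is $O(T^{-1/2})$. Otherwise, use $q^{(t)}=(T^{-2},1-T^{-2})$ for $t\ge1$. Client 1 never participates with probability at least $\frac12(1-1/T)$, and in that case the gap is $\frac12$. The expected gap is thus at least $\frac14(1-1/T)$. For large $T$, the inequality without expectations fails with probability at least $\frac12$.

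## APPENDIX C
## PROOF OF PROPOSITION 2

We use the well-known rotation of gradient descent ascent on a bilinear game. Let $N=m=2$, with full participation and one data point per client. Let $\mathcal W=[-1,1]$, let $\mathcal P$ be the simplex, and set

$$f_1(w)=1+w,\qquad f_2(w)=1-w.$$

Then $\nabla F=(p_1-p_2,\,1+w,\,1-w)$. The hypotheses hold with $G_w=1$, $G_p=2$, $L=R_{\mathcal P}=\sqrt2$, and $\sigma_{w,I}=\sigma_p=0$.

Take $w^{(0)}=\frac12$, $p^{(0)}=(\frac12,\frac12)$, and $\eta_w=2\eta_p=\eta=T^{-1/2}$. Since $\Phi_{1/2L}(w^{(0)})\le\Phi(w^{(0)})=\frac32$, the right-hand side of (9) is at most $(6+28\sqrt2)/\sqrt T<46/\sqrt T$.

With $r=p_1-p_2$, the updates (3) send $(w,r)$ to $(w-\eta r,\,r+\eta w)$ and then clip each coordinate to $[-1,1]$. Without clipping,

$$w^{(t)}+ir^{(t)}=\tfrac12(1+i\eta)^t.$$

For $t\le T$ this number has modulus at most $\sqrt e/2<1$, so clipping never occurs. Therefore $|w^{(t)}|\ge\frac12|\cos t\theta|$, where $\theta=\arctan\eta$ and $\sin\theta=(T+1)^{-1/2}$.

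Here $\Phi(w)=1+|w|$, whose proximal map is soft thresholding. Thus $|\nabla\Phi_{1/2L}(w)|=\min\{1,2L|w|\}\ge|w|$ on $\mathcal W$. Using $|\sum_{t<T}\cos2t\theta|\le1/\sin\theta$, the left-hand side of (9) is at least

$$\frac1{4T}\sum_{t=0}^{T-1}\cos^2t\theta\ge\frac18\Big(1-\frac{\sqrt{T+1}}T\Big).$$

For $T=10^6$, this exceeds $0.124$, while the right-hand side of (9) is below $0.046$. □
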